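# One-Layer Transformers Can Perform Dictionary Lookup When No Position Reveals a Key or a Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether one attention layer can look up a key in a dictionary depends on how the dictionary is written. For a vocabulary of size $N$, Hampe, Strobl, Angluin, and Frank show that the required c-size (heads × dimension × precision) is $O(\log N)$ if each key shares a position with its value, and $\Theta(N\log N)$ if it precedes its value. We determine how far the second result extends. Among all two-position representations in which the key position is independent of the value and the value position is independent of the key, the optimal c-size is $\Theta(\sqrt N\log N)$. With $b$-bit tokens, $b\ge3\log N$, it is $\Theta(N\log^2N/b+\sqrt N\log N)$. The lower bounds hold at any constant accuracy.

With more positions per entry, polynomial size is no longer needed, even if each position is independent of both its key and its value. Three such positions allow c-size $N^{o(1)}$, and $O(\log N/\log\log N)$ allow a single softmax head of c-size $O(\log^3N)$. Polylogarithmic c-size with a constant number of such positions would yield constant-server private information retrieval with polylogarithmic communication.

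## 1 Introduction

Retrieving the value paired with a key is among the most basic uses of attention. Hampe et al. (2026) ask when a *concise* 1-layer transformer, one of polylogarithmic c-size, can do it. They prove that it can if each key/value pair occupies one position, and cannot if the key and the value occupy consecutive positions. This suggests a general principle: a small attention layer can retrieve only associations that are present at a single position. We prove a sharp form of this principle for two positions and refute it for three.

**Input Representations.** An attention layer usually reads vectors produced by earlier layers. These may spread an entry over several positions and mix it with irrelevant context. We model the irrelevant context by randomness, and let each pair be written as $t$ tokens by an arbitrary randomized encoding. The transformer remains deterministic. We consider two classes of encodings.

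- **Separated positions.** An entry consists of key positions, which together reveal nothing about the value, and value positions, which together reveal nothing about the key. The consecutive positions case is the simplest example.
- **Blind positions.** Each position, taken alone, reveals nothing about either the key or the value.

A blind encoding with two positions is separated. One with three positions need not be.

**Our Contributions.**

- For blind positions, in §3 we construct a concise family of 1-layer transformers with one softmax head at temperature 1, using $O(\log N/\log\log N)$ positions per entry.

- For separated positions, in §4 we prove a lower bound that covers every encoding and allows errors. For two positions we match it up to a constant factor. Thus the $\Omega(N\log N)$ bound of Hampe et al. extends to every separated two-position encoding over an alphabet of polynomial size. Larger alphabets reduce it to $\Theta(\sqrt N\log N)$ and no further.

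- For three blind positions, in §5 we achieve c-size $\exp(O(\sqrt{\log N\log\log N}))$. We also convert any small transformer for blind positions into a private information retrieval (PIR) protocol.

| Representation | Positions per entry | c-size | Source |
|---|---|---|---|
| Same position | 1 | $O(\log N)$ | Hampe et al. |
| Consecutive positions | 2 | $\Theta(N\log N)$ | Hampe et al. |
| Best separated, polynomial alphabet | 2 | $\Theta(N\log N)$ | Cor. 4.3 |
| Best separated, or best blind | 2 | $\Theta(\sqrt N\log N)$ | Cor. 4.3 |
| Blind | 3 | $N^{o(1)}$ | Thm. 5.1 |
| Blind | $O(\log N/\log\log N)$ | $O(\log^3N)$ | Thm. 3.1 |

**Related work.** Lower bounds for 1-layer transformers have come from communication complexity (Peng et al., 2024; Sanford et al., 2024; Chakrabarti et al., 2026) and from VC dimension (Kozachinskiy, 2025). These results concern fixed ways of writing the input. We use the simulation of attention by a short message due to Sanford et al., and the direct sum method of Bar-Yossef et al. (2004).

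Message length alone cannot give our bound. Separation is the no-signaling condition of physics, and no-signaling correlations can make communication problems trivial (van Dam, 2013). For example, let the two positions hold additive shares of the length-$N$ vector with $v$ in coordinate $k$ and zeros elsewhere. Then one number suffices as the message. The new step in our proof trades the length of the message against the entropy of a token.

Our encodings come from cryptography. The one in §3 is the polynomial interpolation method of Chor et al. (1998). The one in §5 uses the codes of Efremenko (2009), which rest on work of Grolmusz (2000). Both are forms of distributed point functions (Gilboa and Ishai, 2014), which Boyle et al. (2022) also build from matching vectors. Summing such shares to write into a table is the basis of Riposte (Corrigan-Gibbs et al., 2015). What we add is that ordinary softmax attention can evaluate and sum the shares. Storing logarithms, so that attention weights become integers, is taken from Theorem 5.2 of Hampe et al.

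## 2 Preliminaries

### 2.1 Conventions

We write $[n]=\{0,\dots,n-1\}$ and identify the vocabulary with $[N]$, where $N\ge2$. Entropy $H$, mutual information $I$, and $\log$ are in base 2. For a prime $P$ and $x\in\mathbb F_P$, let $\langle x\rangle$ be the representative of $x$ in $\{1,\dots,P\}$. All implied constants are absolute.

### 2.2 Dictionary Lookup

A *dictionary* is a list $(k_0,v_0),\dots,(k_{n-1},v_{n-1})$ of pairs from $[N]^2$ with distinct keys. Given a *target key* $k^*=k_i$, the correct output is $v_i$.

A *$t$-position representation* over a finite alphabet $\Sigma$ assigns to each pair $(k,v)$ a distribution $\rho_{k,v}$ on $\Sigma^t$. We call its coordinates *slots*. A *valid input* consists of an encoding from the support of $\rho_{k_i,v_i}$ for each entry in turn, followed by a token naming $k^*$.

The representation is *separated* if the slots can be divided into *key slots* and *value slots* with two properties. The joint law of the key slots does not depend on $v$, and the joint law of the value slots does not depend on $k$. It is *blind* if the law of each single slot depends on neither $k$ nor $v$.

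A transformer *performs dictionary lookup* if it is correct on every valid input. Its *accuracy at length $n$* is its probability of being correct when the $n$ distinct keys, the values, and the index of the target are uniformly random, and the entries are encoded independently.

### 2.3 Transformer Models

We use the model of Hampe et al. The input vector at a position is a word embedding in $\mathbb R^d$ plus an optional position embedding. Each of $h$ heads applies linear query, key, and value maps. Let $s_j$ be the scaled dot-product score that the last position gives to position $j$, and let $\mathbf V_j$ be the value vector there. The head outputs
$$\frac{\sum_j e^{s_j}\mathbf V_j}{\sum_j e^{s_j}}.$$
We call the numerator the *total* of the head. The head outputs are added, and a constant number of ReLU feedforward layers and an unembedding produce the answer. In constructions we absorb the scaling of the dot product into the query matrix.

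Our lower bounds allow arbitrary position encodings, and allow the answer to be any function of the head outputs and the last input vector.

### 2.4 Precision and Communication Size

A *$p$-bit number* is a multiple of $2^{-p}$ of magnitude at most $2^p$. A transformer has *precision $p$* if:

1. its word embeddings consist of $p$-bit numbers;
2. every score and every value coordinate has magnitude at most $2^p$;
3. on valid inputs, changing each coordinate of each head output by at most $2^{-p}$ does not change the answer.

This makes explicit the rounding assumption used by Sanford et al. and Hampe et al. In our constructions all weights are $p$-bit numbers. The *c-size* is $hdp$. As in Hampe et al., it does not count feedforward parameters. A family is *concise* if its c-size is polylogarithmic in the maximum input length.

The next lemma reduces each construction to a calculation with totals. The proof is in Appendix B.

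**Lemma 2.1.** *Consider an embedding and an attention layer whose $h$ heads write to disjoint coordinates. Let $W$ bound $N$, $h$, $d$, the input length, and the magnitudes of all embedding and matrix entries. Suppose that on valid inputs:*

- *each $e^{s_j}$ is an integer in $[1,W]$, and each value coordinate is an integer in $[0,W]$;*
- *in each head, the score that the last position gives itself is constant;*
- *the totals and $k^*$ determine the correct output.*

*Then some 1-layer transformer performs dictionary lookup with $h$ heads, dimension $d+O(h)$, precision $O(\log W)$, two feedforward layers, no residuals, and no layernorm.*

## 3 Blind Positions: A Concise Family of 1-Layer Transformers

In a blind representation, the score of a position has the same distribution whether or not its entry matches the target. So a head cannot work by giving the right entry a high score. Instead we make the contributions of all other entries cancel modulo a prime.

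**Theorem 3.1.** *For every $N$ there is a blind representation with $O(\log N/\log\log N)$ positions per entry for which a 1-layer transformer performs dictionary lookup. The transformer has one softmax head, dimension $O((\log N/\log\log N)^2)$, precision $O(\log N)$, no position embedding, and $N^{O(1)}$ feedforward parameters. The c-size is $O(\log^3N)$.*

*Proof.* Let $w$ be the least positive integer with $w^w\ge N$, so that $w\log w=O(\log N)$. Write $k[a]$ for digit $a$ of $k$ in base $w$. Set $t=w+2$ and choose a prime $P$ with $t<P\le2t$. By interpolation there are $\lambda_1,\dots,\lambda_t\in\mathbb F_P$ such that $\sum_j\lambda_jg(j)=g(0)$ for every polynomial $g$ of degree at most $w+1$.

Associate with $(k,v)$ the vector $\mathbf z\in\mathbb F_P^{w^2+w}$ with coordinates
$$\mathbf z[a,b]=\mathbb 1\{k[a]=b\},\qquad \mathbf z[c]=v[c]\qquad(a,b,c\in[w]).$$
Draw $\mathbf u$ uniformly from $\mathbb F_P^{w^2+w}$ and put the token $(j,\mathbf z+j\mathbf u)$ in slot $j$, for $j=1,\dots,t$. Each $\mathbf z+j\mathbf u$ is uniform, so the representation is blind.

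The word embedding has a query block, a key block, and a value block, which the three matrices select. A token $(j,\mathbf x)$ has key block $(\ln\langle\mathbf x[a,b]\rangle)_{a,b}$ and value block $(\lambda_j\mathbf x[c]\bmod P)_c$. The target token has query block $(\mathbb 1\{k^*[a]=b\})_{a,b}$. All other blocks are zero. The exponentiated score of $(j,\mathbf x)$ is therefore
$$\prod_{a\in[w]}\langle\mathbf x[a,k^*[a]]\rangle\le P^w=N^{O(1)}.$$

Modulo $P$, one entry contributes $\sum_j\lambda_jg_c(j)$ to coordinate $c$ of the total, where
$$g_c(y)=(\mathbf z[c]+y\,\mathbf u[c])\prod_{a\in[w]}\big(\mathbf z[a,k^*[a]]+y\,\mathbf u[a,k^*[a]]\big).$$
This polynomial has degree at most $w+1$, so the contribution is $g_c(0)=v[c]\,\mathbb 1\{k=k^*\}$. Hence the total, reduced modulo $P$, lists the digits of the correct value.

Lemma 2.1 applies with $W=N^{O(1)}$. Each digit can be decoded separately, which keeps the feedforward layers polynomial in size (Appendix B). ∎

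## 4 Separated Positions: Theoretical Bounds

The preceding construction is possible because no position reveals anything individually, while groups of positions do. We now show that nothing comparable exists for separated representations, and find exactly how much correlation between two positions can help.

### 4.1 Separated Positions: A 1-Layer Lower Bound of $\Omega(\sqrt N\log N)$

**Theorem 4.1.** *Fix a separated $t$-position representation, and let $X$ be the contents of the value slots of an entry with a uniformly random value. Suppose that a 1-layer transformer with $h$ heads, dimension $d$, and precision $p$ has accuracy $\delta\ge2/\log N$ at some length $n\le N/2$. Then*
$$hdp\cdot H(X)=\Omega(\delta^2n\log^2N)\qquad\text{and}\qquad hdp=\Omega\big(\delta\sqrt{n/t}\,\log N\big).$$

In particular, no concise family performs dictionary lookup for any separated representation with $t\le N^{1-\Omega(1)}$.

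The idea is as follows. Attention summarizes the value slots in $s=O(hdp)$ bits. The summary says about $\log N$ bits about the matching entry, but only about $s/n$ bits about a typical other entry, beyond what its key slots already say. A value token is independent of its key, so it must be ready to be the match for any target. Summaries for about $(n/s)\log N$ different targets then each extract about $\log N$ new bits from the same token. The proof is in Appendix C.

### 4.2 Separated Positions: A 1-Layer Upper Bound of $O(\sqrt N\log N)$

**Theorem 4.2.** *For every integer $L$ with $1\le L\le N$ there is a blind 2-position representation with $\log|\Sigma|\le3L\log N$ for which a 1-layer transformer performs dictionary lookup. The transformer has one softmax head, a position embedding, dimension $O(L+N/L)$, and precision $O(\log N)$. The c-size is $O((L+N/L)\log N)$.*

*Proof.* Choose a prime $P$ with $N^2<P\le2N^2$. Divide the keys into $L$ classes by their residues modulo $L$. Each class has at most $r=\lceil N/L\rceil$ keys.

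Given $(k,v)$, let $\mathbf z\in\mathbb F_P^L$ have $1+k+Nv$ in coordinate $k\bmod L$ and zeros elsewhere. That coordinate is nonzero and determines $(k,v)$. Encode the pair as $(\mathbf u,\mathbf z-\mathbf u)$ for a uniform $\mathbf u\in\mathbb F_P^L$. Both tokens are uniform, so the representation is blind.

We again use three blocks. A token $\mathbf x$ has key block $(\ln\langle\mathbf x[c]\rangle)_{c\in[L]}$. The target token has key block $(\ln P,\dots,\ln P)$, and its query block is the one-hot vector of $c^*=k^*\bmod L$. The position embedding gives positions $2i$ and $2i+1$ the value block
$$\big((i+1)^e\bmod P\big)_{e\in[2r]}.$$
All other blocks are zero.

A token $\mathbf x$ has exponentiated score $\langle\mathbf x[c^*]\rangle$. The last position has exponentiated score $P$, so it contributes nothing modulo $P$. Coordinate $e$ of the total is thus congruent to
$$\sum_{i\in[N]}y_i(i+1)^e,\qquad y_i=\begin{cases}1+k_i+Nv_i&\text{if }i<n\text{ and }k_i\equiv k^*\pmod L,\\0&\text{otherwise.}\end{cases}$$

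The vector $\mathbf y$ has at most $r$ nonzero coordinates. As in Reed–Solomon decoding, these $2r$ sums determine it. Indeed, the difference of two solutions has at most $2r$ nonzero coordinates, and any $2r$ or fewer columns of the Vandermonde matrix $((i+1)^e)$ are linearly independent over $\mathbb F_P$.

So the total determines every entry in the class of $k^*$, including the correct one. Apply Lemma 2.1 with $W=N^{O(1)}$. ∎

Appendix A gives an example. The decoding step takes polynomial time, but Lemma 2.1 implements it as a table. We claim no polynomial bound on the feedforward size here or in §5.1.

**Corollary 4.3.** *Let $b\ge3\log N$. Over all separated 2-position representations with $|\Sigma|\le2^b$, the least c-size of a 1-layer transformer that performs dictionary lookup is*
$$\Theta\Big(\frac{N\log^2N}{b}+\sqrt N\log N\Big).$$
*The same holds over all blind 2-position representations with $|\Sigma|\le2^b$.*

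*Proof.* For the lower bound, use Theorem 4.1 with $n=\lfloor N/2\rfloor$, $\delta=1$, and $H(X)\le2b$. For the upper bound, use Theorem 4.2 with $L=\min\{\lfloor b/(3\log N)\rfloor,\lceil\sqrt N\rceil\}$. ∎

## 5 Three Positions: Theoretical Bounds

Two blind positions require c-size $\Omega(\sqrt N\log N)$. One more position takes the task below every polynomial.

### 5.1 Three Positions: A 1-Layer Upper Bound of $N^{o(1)}$

We use two facts from Efremenko (2009), also reviewed by Chee et al. (2013, §2). Let $S=\{1,147,365\}\subset\mathbb Z_{511}$.

- **Matching vectors.** For some $D=\exp(O(\sqrt{\log N\log\log N}))$ there are $\mathbf u_0,\dots,\mathbf u_N\in\mathbb Z_{511}^D$ with $\mathbf u_k\cdot\mathbf u_k=0$ for all $k$, and $\mathbf u_k\cdot\mathbf u_{k'}\in S$ for all $k\ne k'$.
- **A decoding trinomial.** There are a generator $\gamma$ of $\mathbb F_{512}^\times$ and a polynomial $g(y)=\sum_{j=1}^3c_jy^{\beta_j}$ over $\mathbb F_{512}$ with $g(1)=1$ and $g(\gamma^e)=0$ for all $e\in S$.

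**Theorem 5.1.** *For every $N$ there is a blind 3-position representation for which a 1-layer transformer performs dictionary lookup. The transformer has $\lceil\log N\rceil$ softmax heads, dimension and precision $O(D\log N)$, and no position embedding. The c-size is $\exp(O(\sqrt{\log N\log\log N}))$.*

*Proof.* Given $(k,v)$ and a bit index $a$, let $\kappa_a=k$ if bit $a$ of $v$ is 1, and let $\kappa_a=N$ otherwise. Draw independent uniform vectors $\mathbf r_a\in\mathbb Z_{511}^D$. The token in slot $j$ consists of $j$ and the vectors
$$\mathbf x_a=\mathbf r_a+\beta_j\mathbf u_{\kappa_a}\qquad(a\in[\lceil\log N\rceil]).$$
Within one slot these vectors are independent and uniform, so the representation is blind.

Represent residues by integers in $[511]$. Embed a token as its vectors $\mathbf x_a$ together with a one-hot vector for $j$. Embed the target as $\mathbf u_{k^*}$ in a separate block. Head $a$ uses the score $\ln(N+1)\,\mathbf u_{k^*}\cdot\mathbf x_a$, with the dot product taken over the integers. It copies the one-hot vector to three coordinates of its own. The target has score 0 and value vector 0.

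Fix $a$, and let $e_{ij}\le510^2D$ be the dot product for slot $j$ of entry $i$. Coordinate $j$ of the total is $\sum_i(N+1)^{e_{ij}}$. There are at most $N$ terms, so its digits in base $N+1$ count the occurrences of each exponent. The total therefore determines the field element
$$\sum_i\sum_{j=1}^3c_j\gamma^{e_{ij}}=\sum_i\gamma^{\mathbf u_{k^*}\cdot\mathbf r_{i,a}}\,g\big(\gamma^{\mathbf u_{k^*}\cdot\mathbf u_{\kappa_{i,a}}}\big)=\sum_{i:\ \kappa_{i,a}=k^*}\gamma^{\mathbf u_{k^*}\cdot\mathbf r_{i,a}}.$$
The last sum has one nonzero term if bit $a$ of the correct value is 1, and is empty otherwise. Apply Lemma 2.1 with $\log W=O(D\log N)$. The c-size is $O(D^2\log^3N)$. ∎

### 5.2 Three or More Positions: Conciseness Implies Private Information Retrieval

In a one-round PIR protocol, several servers hold the same $m$-bit database. A user sends one query to each server and recovers a chosen bit from the answers. The protocol is *perfectly private* if the law of each single query does not depend on which bit was chosen. Our constructions borrow from such protocols, and the next theorem shows that every construction must contain one.

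**Theorem 5.2.** *There is a constant $c>0$ with the following property. Suppose a 1-layer transformer of c-size $s$ performs dictionary lookup for a blind $t$-position representation. Then there is a one-round, perfectly private, $2t$-server PIR protocol with success probability at least $0.55$ for databases of*
$$m=\Big\lfloor c\sqrt{N/(s\log(tN))}\Big\rfloor$$
*bits. Each query has $O(s)$ bits and each answer has $O(\log2t)$ bits.*

The proof is in Appendix D. Repetition raises the success probability to any constant below 1.

A concise family with constant $t$ would thus give constant-server PIR with polylogarithmic communication. The best bound we know for one-round protocols with a constant number of servers is $2^{O((\log\log m)^2)}$ (arXiv:2612.15483, Theorem 22). That protocol does not automatically improve Theorem 5.1, because a head compares a token with the target only through a dot product.

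## 6 Conclusion

We have examined how far the contrast between same position and consecutive position lookup extends. When keys and values are separated, one layer needs polynomial c-size under every encoding with few positions, even to reach constant accuracy. For two positions the exact order is $\sqrt N\log N$ in general and $N\log N$ over polynomial alphabets.

On the other hand, concise lookup does not require any one position to reveal a key or a value. Examining positions one at a time therefore cannot establish that an association is unavailable to the next attention layer.

Our constructions concern expressivity and use large alphabets, so their tokens are best viewed as activation vectors. We make no claim that training finds them. It remains open whether a constant number of blind positions permits a concise family.

## A Example of the Construction in Theorem 4.2

Take $N=4$, $L=r=2$, $P=17$, and $k^*=2$. Then $c^*=0$, so the exponentiated score of a token is its first coordinate. One possible encoding is the following.

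| $(k,v)$ | $\mathbf z$ | Tokens | Sum of exponentiated scores |
|---|---|---|---|
| $(0,2)$ | $(9,0)$ | $(3,5),(6,12)$ | 9 |
| $(2,3)$ | $(15,0)$ | $(1,7),(14,10)$ | 15 |
| $(1,2)$ | $(0,10)$ | $(4,2),(13,8)$ | 17 |
| $(3,1)$ | $(0,8)$ | $(6,6),(11,2)$ | 17 |

The last two entries receive the most attention, but they vanish modulo 17. The total is congruent to $(9+15\cdot2^e)_{e\in[4]}\equiv(7,5,1,10)$. The only solution with at most two nonzero coordinates is $\mathbf y=(9,15,0,0)$. Since $15=1+2+4\cdot3$, the output is 3.

## B Proof of Lemma 2.1

Give each head two more value coordinates, equal to $(1,k^*)$ for the target token and zero for all other tokens. Call the first of them the flag. Dividing a head output by its flag coordinate removes the softmax denominator and leaves a known constant factor. Thus the attention output determines $k^*$ and all the totals, and hence the answer.

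Each output coordinate is a fraction in $[0,W]$ with denominator at most $W^2$. There are $W^{O(1)}$ such fractions, and any two differ by at least $W^{-4}$.

Round all parameters to $p$-bit numbers, where $p=\lceil C\log W\rceil$. This changes the scores and values, and therefore the outputs, by at most $W^{O(1)}2^{-p}$. For a large constant $C$, this change and the perturbation allowed in §2.4 together are less than $W^{-4}/3$.

Between each two consecutive fractions, place a ramp that rises from 0 to 1 on a dyadic interval in the middle third of the gap. A ramp is a difference of two ReLUs with $O(\log W)$-bit weights. The sum of the ramps maps a perturbed coordinate to the exact rank of its fraction, counted from 0. The sum with coefficients $1,3,5,\dots$ gives the square of the rank. So the first feedforward layer can output the integer vector $\mathbf z$ of ranks and the number $\|\mathbf z\|^2$.

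The second layer has one unit for each rank vector $\mathbf y$ that occurs on a valid input:
$$\operatorname{ReLU}\big(1-\|\mathbf z\|^2+2\,\mathbf y\cdot\mathbf z-\|\mathbf y\|^2\big)=\mathbb 1\{\mathbf z=\mathbf y\}.$$
From these units it outputs $(v,1)$, where $v$ is the correct answer. The unembedding row for $u$ is $(2u,-u^2)$, and $2uv-u^2$ is uniquely maximized at $u=v$. ∎

In Theorem 3.1, digit $c$ of the answer depends only on output coordinate $c$ and the flag. There we let the first layer output each squared rank separately, which at most doubles the dimension. The second layer uses one table of $N^{O(1)}$ units for each digit, and adds the digits with coefficients $w^c$.

## C Proof of Theorem 4.1

The first lemma is the simulation of Sanford et al. (2024), stated for our setting.

**Lemma C.1.** *Fix the dictionary length. For each $q\in[N]$ there is a message $M(q)$ of $s=O(hdp)$ bits, depending only on $q$ and the value slots, with the following property. On a valid input, the transformer's answer is determined by $M(k^*)$, the key slots, and $k^*$.*

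*Proof.* Consider one head with target $q$. Let $Z$ be the sum of $e^{s_j}$ over the $\ell$ positions in value slots, and let $\mathbf a$ be the weighted average of their value vectors. The message contains $\ln(Z/\ell)$ to within $2^{-2p}$ and each coordinate of $\mathbf a$ to within $2^{-p-1}$. All these numbers lie in $[-2^p,2^p]$, so this takes $O(dp)$ bits per head.

Let $Z'$ and $\mathbf a'$ be the corresponding quantities for the remaining positions. The head output is $\lambda\mathbf a+(1-\lambda)\mathbf a'$ with $\lambda=Z/(Z+Z')$. Since $\lambda$ is $\frac14$-Lipschitz in $\ln Z$, the message gives each coordinate to within $2^{-p-1}+2^{-2p-2}2^{p+1}=2^{-p}$. ∎

The message $M(q)$ is defined whether or not $q$ occurs in the dictionary.

**Lemma C.2.** *Suppose $M_1,\dots,M_m,Y_1,\dots,Y_m$ are independent given $X$. Then*
$$H(X)\ge\sum_jI(X;M_j\mid Y_j)-\sum_{i<j}I(X;M_i\mid Y_j).$$

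*Proof.* By the chain rule, $H(X)\ge\sum_jI(X;M_j\mid M_{<j})$. By conditional independence,
$$\begin{aligned}
I(X;M_j\mid M_{<j})&=H(M_j\mid M_{<j})-H(M_j\mid X)\\
&\ge H(M_j\mid M_{<j},Y_j)-H(M_j\mid X)\\
&=I(X;M_j\mid M_{<j},Y_j)\\
&\ge I(X;M_j\mid Y_j)-I(X;M_{<j}\mid Y_j).
\end{aligned}$$
Finally,
$$I(X;M_{<j}\mid Y_j)=H(M_{<j}\mid Y_j)-\sum_{i<j}H(M_i\mid X)\le\sum_{i<j}I(X;M_i\mid Y_j).\qquad∎$$

*Proof of Theorem 4.1.* In a random instance, let entry $i$ have key $K_i$, value $V_i$, key slots $Y_i$, and value slots $X_i$. Let $J$ be the index of the target. Define the *context*
$$\omega=\big(J,(K_i,Y_i)_{i\ne J}\big),$$
and let $U$ be the set of keys that do not occur in it. Then $|U|=N-n+1>N/2$. Given $\omega$, the key $K_J$ is uniform on $U$, and entry $J$ is independent of $(X_i)_{i\ne J}$.

For a fixed context, a target $q\in[N]$, and a key $k\in U$, put
$$f_\omega(q,k)=I\big(X_J;M(q)\mid Y_J,\ K_J=k,\ \omega\big).$$

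**An unrelated target.** Fix $q$. Given all keys and all key slots, the $X_i$ are independent. Hence
$$\sum_iI\big(X_i;M(q)\mid(K_l,Y_l)_{l\in[n]}\big)\le H(M(q))\le s.$$
Equivalently, $\mathbb E_\omega\mathbb E_{k\in U}f_\omega(q,k)\le s/n$. Sum over $q\in[N]$ and divide by $|U|$. Since $f_\omega\ge0$, we obtain
$$\mathbb E_\omega\,\mathbb E_{q,k\in U}\,f_\omega(q,k)\le2s/n,\tag{1}$$
where $q$ and $k$ are independent and uniform.

**The matching target.** By separation, $V_J$ is independent of $(\omega,K_J,Y_J)$. Given these variables, the message depends on $V_J$ only through $X_J$. Together with these variables, $M(K_J)$ determines the transformer's answer, which equals $V_J$ with probability $\delta$. Data processing and Fano's inequality give
$$\mathbb E_\omega\,\mathbb E_{k\in U}\,f_\omega(k,k)\ge I\big(V_J;M(K_J),\omega,K_J,Y_J\big)\ge A,\tag{2}$$
where $A=\delta\log N-1\ge\frac12\delta\log N$.

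**Many targets for one token.** Fix $\omega$ and $q_1,\dots,q_m\in U$. By separation, the value slots of an entry have the same law for every key. Draw $X$ from that law. Given $X$, draw the following independently for each $j$:

- key slots $Y'_j$, from their conditional law in an entry with key $q_j$, a uniform value, and value slots $X$;
- a message $M_j$, from the conditional law of $M(q_j)$ given $\omega$ and $X_J=X$.

For all $i$ and $j$, the triple $(X,M_i,Y'_j)$ has the law of $(X_J,M(q_i),Y_J)$ given $\omega$ and $K_J=q_j$. Lemma C.2 yields
$$H(X)\ge\sum_jf_\omega(q_j,q_j)-\sum_{i<j}f_\omega(q_i,q_j).$$
Average over $\omega$ and over independent uniform $q_j\in U$. By (1) and (2),
$$H(X)\ge m\big(A-(m-1)s/n\big).$$
Taking $m=\lceil nA/(2s)\rceil$ gives $H(X)\ge mA/2\ge nA^2/(4s)$. This is the first claim.

For the second claim, identify tokens that have the same word embedding. This preserves separation and accuracy. It leaves $2^{O(dp)}$ tokens, so $H(X)=O(tdp)$. The first claim now gives $t(hdp)^2=\Omega(\delta^2n\log^2N)$. ∎

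## D Proof of Theorem 5.2

Identify tokens with the same word embedding, so that a token takes $O(s)$ bits. Let $n=\lfloor N/2\rfloor$. We may assume $m\ge1$, which for small $c$ implies $h\le n/8$. Choose $n$ distinct keys $K_i$ uniformly at random.

**An additive summary.** Fix a target $q\in[N]$. By blindness, the set of tokens possible in a slot is the same for all keys and values. For each head in turn, choose an entry not chosen before, a slot, and a possible token so as to maximize that head's score. Call these $h$ entries *pinned for $q$*. Their indices depend only on $q$.

Give each pinned entry the value 0 and an encoding, determined by its key and $q$, that contains the chosen token. Give every other entry an independent uniform value in $\{0,1\}$ and a random encoding. In each head the largest score $\sigma$ is then attained in a pinned entry or at the last position. So $\sigma$ depends only on $q$ and the pinned keys.

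At each position, round $e^{s_j-\sigma}(1,\mathbf V_j)$ to multiples of $2^{-2p-3}/(tn+1)$. Rescale to integers, concatenate over the heads, and sum over the positions. Call the result $T_q\in\mathbb Z^{h(d+1)}$.

Each true denominator $\sum_je^{s_j-\sigma}$ is at least 1, and each sum has rounding error at most $2^{-2p-3}$. Thus $T_q$ determines every head output to within $2^{-p}$, and so determines the answer on valid inputs with target $q$. It takes at most $2^{s'}$ values, where $s'=O(s\log(tN))$.

**Choosing a context.** Choose $J\in[n]$ uniformly, let $\omega=(J,(K_i)_{i\ne J})$, and let $U$ be the set of keys not in $\omega$. Call $q\in U$ *free* if $J$ is not pinned for $q$. For free $q$ we can write
$$T_q=F_q(E_J)+R_q.$$
Here $E_J$ is the encoding of entry $J$, the function $F_q$ is a sum of one term per slot, and $R_q$ is independent of $E_J$ given $\omega$. Both $F_q$ and the law of $R_q$ depend only on $\omega$ and $q$.

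Let $\varphi_q$ be the square root of the probability mass function of $R_q$. For $k\in U$, draw $E\sim\rho_{k,0}$ and $E'\sim\rho_{k,1}$ independently, and set
$$\Delta_{q,k}=F_q(E)-F_q(E'),\qquad g(q,k)=\mathbb E\,\big\|\varphi_q(\cdot-\Delta_{q,k})-\varphi_q\big\|_2^2.$$
When $k=q$, the two encodings require different answers, so $F_q(E)+R_q$ and $F_q(E')+R_q$ have disjoint supports. Hence $g(q,q)=2$.

For distributions $\mu$ and $\nu$ we have $\|\sqrt\mu-\sqrt\nu\|_2^2\le\mathrm{KL}(\mu\|\nu)$. Comparing both shifted laws with the law of $T_q$ given $\omega$ and $K_J=k$ therefore gives
$$g(q,k)\le4\,I(E_J;T_q\mid K_J=k,\ \omega).$$
The entries are independent given the keys, so the argument for (1) shows that
$$\mathbb E_\omega\,|U|^{-2}\sum_{q\text{ free}}\ \sum_{k\in U}g(q,k)\le8s'/n.$$

Since $J$ is independent of $U$, the expected fraction of $U$ that is not free is $h/n\le1/8$. By Markov's inequality, we can fix $\omega$ so that the set $U'$ of free keys has size at least $|U|/2$ and $g$ has average at most $64s'/n$ on $U'\times U'$.

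**Choosing characters.** For $q\in U'$, draw $\theta_q\in(\mathbb R/\mathbb Z)^{h(d+1)}$ with density $|\widehat{\varphi_q}|^2$, and let
$$u(q,k)=\mathbb E_{\Delta}\big|e^{2\pi i\,\theta_q\cdot\Delta_{q,k}}-1\big|^2.$$
By Parseval's identity, $\mathbb E_{\theta_q}u(q,k)=g(q,k)$. The variable $u(q,q)$ lies in $[0,4]$ and has mean 2, so it is at least 1 with probability at least $1/3$. We can therefore fix each $\theta_q$ so that
$$u(q,q)\ge1\qquad\text{and}\qquad\sum_{k\in U'}u(q,k)\le3\sum_{k\in U'}g(q,k).$$

The average of $\sqrt{u(q,k)}$ over distinct $q,k\in U'$ is then $O(\sqrt{s'/n})$. Among $2m$ random distinct keys of $U'$, the average over $a$ of $\sum_{b\ne a}\sqrt{u(q_b,q_a)}$ has expectation $O(m\sqrt{s'/n})$, which is at most $1/2000$ for small $c$. Fix a choice that achieves this and keep the better half. We obtain $q_1,\dots,q_m$ with
$$\sum_{b\ne a}\sqrt{u(q_b,q_a)}\le10^{-3}\quad\text{for every }a.\tag{3}$$

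**The protocol.** Let the database be $z\in\{0,1\}^m$. To retrieve $z_a$, the user draws $E\sim\rho_{q_a,0}$ and $E'\sim\rho_{q_a,1}$ and sends one of the $2t$ tokens to each server. Blindness gives perfect privacy.

Let $\mathbf f_b$ be the term that a server's token contributes to $F_{q_b}$. The server returns $\sum_bz_b\,\theta_{q_b}\cdot\mathbf f_b$ modulo 1, to within $1/(200t)$. The user adds the answers for $E$, subtracts those for $E'$, and applies $x\mapsto e^{2\pi ix}$. The result is within $0.1$ of
$$\prod_b\xi_b^{z_b},\qquad\text{where }\xi_b=e^{2\pi i\,\theta_{q_b}\cdot(F_{q_b}(E)-F_{q_b}(E'))}.$$

By (3) and Markov's inequality, $\sum_{b\ne a}|\xi_b-1|\le0.1$ with probability at least $0.99$. In that case the result is within $0.2$ of $\xi_a^{z_a}$.

The user knows $\xi_a$. Since $u(q_a,q_a)\ge1$, we have $|\xi_a-1|^2\ge1/2$ with probability at least $1/7$. When this happens, the user answers 0 if the result is nearer to 1 than to $\xi_a$, and answers 1 otherwise. When it does not happen, the user flips a fair coin. The success probability is at least $\frac12+\frac1{14}-0.01>0.55$. ∎
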